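# Norm Convergence of the Proximal Point Method for Polynomial Operators and Its Failure under a Single Linear Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies norm convergence of the proximal point method for solvable monotone problems with continuous polynomial data in Hilbert spaces. For a monotone polynomial operator of degree $d$ on the whole space, the iterates converge in norm whenever the squared stepsizes are not summable. With constant stepsizes, either the operator is metrically subregular of order $1/d$ and an explicit rate holds, or the convergence is arbitrarily slow. For minimization of a convex polynomial, norm convergence persists under finitely many linear inequality constraints. For operators that are not gradients, one such constraint can destroy it: we exhibit a compact skew tridiagonal matrix on $\ell_2$ and a half-space for which the iterates converge weakly but not in norm. The resolvent in this example consists of just two linear pieces.

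## 1 Introduction

Let $T\colon H\rightrightarrows H$ be a maximal monotone operator on a real Hilbert space with $T^{-1}(0)\ne\emptyset$. Recall that the *proximal point method* (PPM) with stepsizes $\lambda_k>0$ generates the sequence

$$x_{k+1}=(I+\lambda_kT)^{-1}(x_k),\qquad k=0,1,\ldots.\tag{1.1}$$

It converges weakly to a zero of $T$ if $\sum_k\lambda_k^2=\infty$; see [10, 22]. Güler [16], building on Baillon [2], showed that the convergence may fail in norm. On the other hand, Li and Mordukhovich [20] obtained convergence rates when $T$ is *metrically $q$-subregular* at $(\bar x,0)$ for a zero $\bar x$ and some $q\in(0,1]$, i.e., when

$$\operatorname{dist}\big(x;T^{-1}(0)\big)\le c\operatorname{dist}\big(0;T(x)\big)^q\quad\text{for all }x\text{ near }\bar x.\tag{1.2}$$

The explicit Hölder exponents in [20] come from convex polynomials. They are based on [19] and tend to zero as the number of variables grows, so they give no information on polynomials in infinitely many variables. Reading these two parts of [20] together suggests the following question: *can the PPM fail to converge in norm when the data are polynomial, and how far is* (1.2) *from being necessary for a convergence rate in that case?*

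We answer it for operators of the form

$$T=F+N_K,\tag{1.3}$$

where $F\colon H\to H$ is a continuous monotone polynomial operator of degree at most $d$, $N_K$ is the normal cone to a set $K$ given by finitely many linear inequalities, and $T^{-1}(0)\neq\emptyset$.

**(A)** If $K=H$, or more generally if some zero of $T$ is interior to $K$, then the PPM converges in norm whenever $\sum_k\lambda_k^2=\infty$.

**(B)** If $K=H$ and the stepsize is constant, then a common convergence rate for all starting points exists if and only if (1.2) holds with $q=1/d$.

**(C)** If $F$ is a gradient, then the PPM converges in norm for every such $K$ and all stepsizes.

**(D)** If $F$ is not a gradient and no zero is interior to $K$, norm convergence can fail. This happens already for a linear operator $F$ and a half-space $K$.

The classical positive results closest to (A) and (C) assume symmetry. They concern even convex functions [11], odd operators [3], and approximate versions of these properties [12, 15, 21]. A monotone polynomial need not be odd about its zero, as $4x^3+3x^2+2x$ shows. The inequality behind (A) supplies an approximate oddness in the spirit of [12, 15]. A sign constraint removes this symmetry, and (C) needs a different argument. Its conclusion has the form of the inequalities proved for products of projections onto subspaces by Sakai [24] and by Kirchheim, Kopecká and Müller [18].

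Assertion (B) is a nonlinear counterpart of the dichotomy between linear and arbitrarily slow convergence of alternating projections [1, 6]. For convex polynomials on $\mathbb R^n$, dimension-free error bound exponents were recently obtained in [25].

The known counterexamples to norm convergence rest on specially built nonlinear objects. These are the nonexpansive map of Genel and Lindenstrauss [14], the convex functions of [2, 16], and Hundal's infinitely generated cone [17], which is used in [4, 7, 13]. Recently Bauschke and Tung [8] showed that even the Cesàro means of firmly nonexpansive iterates may fail to converge in norm. In (D) both the iterates and their means fail to converge in norm for an explicit resolvent that is *linear on each of two half-spaces*. One linear piece cannot suffice, by (A). The idea of leading the orbit through successive quarter circles comes from [2, 17]. To our knowledge, it has not been observed that a linear operator and one sign constraint produce this motion.

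Section 2 collects the standard facts that we use, and Section 3 establishes structural properties of monotone polynomial operators. Sections 4 and 5 contain (A) and (B), respectively. Section 6 is devoted to (C), and the final Section 7 presents the counterexample (D).

Throughout, $P_\Omega$ is the projection onto a closed convex set $\Omega$, $\delta_\Omega$ is its indicator function, and $u\cdot v$ is the scalar product in $\mathbb R^m$. The symbol $c_d$ denotes positive constants that depend only on $d$ and may change from line to line.

## 2 Preliminaries from Monotone Operators and Polynomials

A mapping $F\colon H\to H$ is a *polynomial operator* of degree at most $d\ge1$ if

$$F(x)=\sum_{j=0}^dB_j(x,\ldots,x)$$

with bounded $j$-linear mappings $B_j$. Real-valued polynomials are defined in the same way. In particular, all polynomials below are continuous.

The following facts can be found in [5]. A continuous monotone operator $F\colon H\to H$ is maximal monotone, and so is $F+N_K$ for any nonempty closed convex set $K$. A maximal monotone operator $T$ has nonexpansive resolvents and a closed convex zero set. If $v_k\in T(y_k)$, $y_k\to y$ weakly, and $v_k\to0$ in norm, then $0\in T(y)$.

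We repeatedly use the identity

$$\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2=\|x_k-x_{k+1}\|^2+2\langle x_k-x_{k+1},x_{k+1}-\bar x\rangle.\tag{2.1}$$

Its last term is nonnegative along (1.1) when $0\in T(\bar x)$.

Part (i) of the next lemma is the equivalence of norms in finite dimensions. Part (ii) is Markov's inequality [9] applied to $\varphi-E/2$.

**Lemma 2.1 (univariate polynomials).** *Let $\varphi$ be a real polynomial of degree at most $D$ with $0\le\varphi\le E$ on $[0,1]$.*

(i) *All coefficients of $\varphi$ are bounded in absolute value by $c_DE$.*

(ii) *We have $|\varphi'(0)|\le D^2E$.*

We also need the following special case of [20, Lemma 7.1].

**Lemma 2.2 (recurrent inequality).** *If $p,\gamma>0$ and the numbers $\beta_k\ge0$ satisfy $\beta_{k+1}+\gamma\beta_{k+1}^{1+p}\le\beta_k$ for all large $k$, then $\beta_k=O(k^{-1/p})$.*

## 3 Structure of Monotone Polynomial Operators

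We begin by showing that the zero set of a monotone polynomial operator behaves like the kernel of a linear one.

**Lemma 3.1 (invariance along the zero set).** *Let $F$ be a monotone polynomial operator on $H$ with $F(0)=0$. Then $S:=F^{-1}(0)$ is a closed linear subspace, and*

$$F(x)\perp S,\qquad F(x+s)=F(x)\qquad\text{for all }x\in H,\ s\in S.$$

**Proof.** The set $S$ is closed, convex, and contains the origin. A polynomial that vanishes on a nondegenerate segment vanishes on the whole line through it, and so $S$ is a subspace. For $s\in S$ we have $\langle F(x),x-ts\rangle\ge0$ for all $t\in\mathbb R$, whence $F(x)\perp s$. Consequently,

$$\langle F(x+s)-F(y),x-y\rangle=\langle F(x+s)-F(y),x+s-y\rangle\ge0\quad\text{for all }y\in H.$$

Maximality of $F$ now gives $F(x+s)=F(x)$. $\square$

For $F$ as in Lemma 3.1 we use the decomposition

$$F=A+G,\qquad A:=\tfrac12\big(\nabla F(0)-\nabla F(0)^*\big),\qquad g(x):=\langle F(x),x\rangle=\langle G(x),x\rangle\ge0.\tag{3.1}$$

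Here $G$ is a monotone polynomial operator, $G(0)=0$, and $\nabla G(0)$ is self-adjoint. The next theorem says that the scalar function $g$ controls all of $G$.

**Theorem 3.2 (control of the non-skew part).** *Let $F$ be a monotone polynomial operator of degree at most $d$ with $F(0)=0$. Then the following assertions hold for all $x,y\in H$:*

(i) *If $g(x)=0$, then $G(x)=0$.*

(ii) *$g(tx)\le c_d\max\{t^2,t^{d+1}\}\,g(x)$ for all $t\ge0$.*

(iii) *$|\langle G(x),y\rangle|+|\langle G(y),x\rangle|\le c_d\big(\epsilon g(y)+\epsilon^{-d}g(x)\big)$ for all $\epsilon\in(0,1]$.*

(iv) *For each $r>0$ there is $C>0$ such that $\|G(x)\|^2\le Cg(x)$ whenever $\|x\|\le r$.*

**Proof.** To verify (i), observe that the polynomial $t\mapsto\langle G(tx),x\rangle$ is nondecreasing and vanishes at $0$ and $1$. It is therefore identically zero. Monotonicity at the points $tx$ and $y$ then reads

$$\langle G(tx),y\rangle\le g(y)-t\langle G(y),x\rangle,\qquad t\in\mathbb R.$$

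Using this for $y$ and $-y$, we see that the polynomial $t\mapsto\langle G(tx),y\rangle$ has degree at most one. Hence $G(x)=\nabla G(0)x$. The operator $\nabla G(0)$ is self-adjoint and positive semidefinite with $\langle\nabla G(0)x,x\rangle=0$, and thus $G(x)=0$.

The polynomial $t\mapsto g(tx)=t\langle G(tx),x\rangle$ has degree at most $d+1$, has no constant or linear term, and takes values in $[0,g(x)]$ on $[0,1]$. Thus (ii) follows from Lemma 2.1(i).

Next we show that

$$|\langle G(x),y\rangle|\le c_d\big(g(x)+g(y)\big).\tag{3.2}$$

Let $\mathcal C$ be the set of monotone polynomial operators $Q$ on $\mathbb R^2$ of degree at most $d$ such that $Q(0)=0$ and $\nabla Q(0)$ is symmetric. This is a closed cone in a finite-dimensional space. The linear functional

$$\ell(Q):=\langle Q(e_1),e_1\rangle+\langle Q(e_2),e_2\rangle$$

is nonnegative on $\mathcal C$. If $\ell(Q)=0$, then $Q(e_1)=Q(e_2)=0$ by (i), and so $Q=0$ by Lemma 3.1. Compactness of the unit sphere of $\mathcal C$ gives $|\langle Q(e_1),e_2\rangle|\le c_d\,\ell(Q)$ on $\mathcal C$. We obtain (3.2) by taking $Q:=L^*\circ G\circ L$, where the linear map $L\colon\mathbb R^2\to H$ sends $e_1$ to $x$ and $e_2$ to $y$.

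Applying (3.2) to the pairs $(x,\epsilon y)$ and $(y,x/\epsilon)$ and using (ii), we get

$$|\langle G(x),y\rangle|\le c_d\big(\epsilon^{-1}g(x)+\epsilon g(y)\big),\qquad|\langle G(y),x\rangle|\le c_d\big(\epsilon g(y)+\epsilon^{-d}g(x)\big).$$

This justifies (iii).

Finally, $G$ is bounded on bounded sets, and $g(y)/\|y\|^2$ is bounded there as well. Hence (3.2) with $y=\tau G(x)$ provides a constant $M$ such that

$$\tau\|G(x)\|^2\le c_d\,g(x)+M\tau^2\|G(x)\|^2\quad\text{whenever }\|x\|\le r,\ \tau\in(0,1].$$

Choosing $\tau$ with $M\tau\le1/2$ yields (iv). $\square$

## 4 Norm Convergence for Unconstrained and Interior Problems

The proof of the next theorem pairs the iterates with a second proximal sequence that runs backward in time, as in duality arguments for linear evolution equations. The operator $G-A$ plays the role of the adjoint of $F=G+A$.

**Theorem 4.1 (norm convergence for monotone polynomial operators).** *Let $F$ be a monotone polynomial operator on $H$ with $S:=F^{-1}(0)\ne\emptyset$, and let $\sum_k\lambda_k^2=\infty$. Then for every $x_0\in H$ the sequence (1.1) with $T=F$ converges in norm to $P_S(x_0)$.*

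**Proof.** After a translation we have $P_S(x_0)=0$. By Lemma 3.1, $x_k\perp S$ for all $k$. We use the notation (3.1). It follows from (2.1) that

$$\|x_k\|\le\|x_0\|\quad\text{and}\quad\sum_{j=0}^\infty\lambda_jg(x_{j+1})<\infty.\tag{4.1}$$

The operator $F^\sharp:=G-A$ is maximal monotone with $\langle F^\sharp(y),y\rangle=g(y)$. If $F^\sharp(y)=0$, then $g(y)=0$, so $G(y)=0$ by Theorem 3.2(i), and hence $Ay=0$. Thus all zeros of $F^\sharp$ belong to $S$.

Fix $n<k$, put $y_k:=x_k$, and define

$$y_j:=(I+\lambda_jF^\sharp)^{-1}(y_{j+1}),\qquad j=k-1,\ldots,n.$$

Summing the identity (2.1) for this sequence gives

$$2\sum_{j=n}^{k-1}\lambda_jg(y_j)+\sum_{j=n}^{k-1}\lambda_j^2\|F^\sharp(y_j)\|^2\le\|x_0\|^2.\tag{4.2}$$

Since $y_{j+1}-y_j=\lambda_jF^\sharp(y_j)$, monotonicity implies $\|F^\sharp(y_j)\|\le\|F^\sharp(y_{j+1})\|$. Writing $y_n^{(k)}$ for $y_n$, we conclude that

$$\|y_n^{(k)}\|\le\|x_0\|,\qquad\|F^\sharp(y_n^{(k)})\|^2\le\|x_0\|^2\Big(\sum_{j=n}^{k-1}\lambda_j^2\Big)^{-1}\to0\quad\text{as }k\to\infty.$$

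For fixed $n$, all weak cluster points of $\{y_n^{(k)}\}_k$ therefore lie in $S$. As $x_n\perp S$, this yields

$$\langle x_n,y_n^{(k)}\rangle\to0\quad\text{as }k\to\infty.\tag{4.3}$$

Now use $x_j=x_{j+1}+\lambda_jF(x_{j+1})$, $y_{j+1}=y_j+\lambda_jF^\sharp(y_j)$, and $A^*=-A$ to get

$$\langle x_{j+1},y_{j+1}\rangle-\langle x_j,y_j\rangle=\lambda_j\big(\langle G(y_j),x_{j+1}\rangle-\langle G(x_{j+1}),y_j\rangle\big).$$

Sum over $j=n,\ldots,k-1$ and apply Theorem 3.2(iii) together with (4.2). For every $\epsilon\in(0,1]$ we obtain

$$\|x_k\|^2\le\langle x_n,y_n^{(k)}\rangle+c_d\,\epsilon\|x_0\|^2+c_d\,\epsilon^{-d}\sum_{j=n}^\infty\lambda_jg(x_{j+1}).$$

Let first $k\to\infty$, then $n\to\infty$, and finally $\epsilon\downarrow0$. By (4.3) and (4.1) we arrive at $\|x_k\|\to0$. $\square$

The stepsize condition cannot be weakened. For the rotation of $\mathbb R^2$ by a right angle we have $\|x_k\|^2=\|x_0\|^2\prod_{j<k}(1+\lambda_j^2)^{-1}$.

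**Corollary 4.2 (constraints with an interior solution).** *Let $F$ be a monotone polynomial operator on $H$, let $K\subset H$ be closed and convex, and let $T=F+N_K$ have a zero $\bar x\in\operatorname{int}K$. If $\sum_k\lambda_k^2=\infty$, then every sequence (1.1) converges in norm to a zero of $T$.*

**Proof.** We have $F(\bar x)=0$ and $x_k-x_{k+1}=\lambda_kF(x_{k+1})+u_k$ with $u_k\in N_K(x_{k+1})$. If $K$ contains the closed ball of radius $r>0$ around $\bar x$, then monotonicity and (2.1) give

$$2r\|u_k\|\le2\langle u_k,x_{k+1}-\bar x\rangle\le\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2.$$

Thus $\sum_k\|u_k\|<\infty$. Since $x_{k+1}=(I+\lambda_kF)^{-1}(x_k-u_k)$, the points $x_k$ with $k\ge n$ stay within $\sum_{j\ge n}\|u_j\|$ of the proximal sequence for $F$ that starts from $x_n$ at step $n$. The latter converges in norm to a zero of $F$ by Theorem 4.1. As $n$ is arbitrary, $\{x_k\}$ is a Cauchy sequence, and its limit belongs to $K\cap F^{-1}(0)$. $\square$

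## 5 Hölder Metric Subregularity as a Necessary and Sufficient Condition for Convergence Rates

In this section we show that for polynomial operators the subregularity assumption of [20] is necessary for any convergence rate, and that its order improves automatically to $1/d$.

**Theorem 5.1 (dichotomy for convergence rates).** *Let $F$ be a monotone polynomial operator of degree at most $d$ on $H$, and let $\bar x\in S:=F^{-1}(0)$. Consider (1.1) with $T=F$ and $\lambda_k\equiv\lambda>0$. The following are equivalent:*

(i) *$F$ is metrically $(1/d)$-subregular at $(\bar x,0)$.*

(ii) *$F$ is metrically $q$-subregular at $(\bar x,0)$ for some $q\in(0,1]$.*

(iii) *There is $r>0$ such that $\inf\{\|F(x)\|\mid\operatorname{dist}(x;S)=r\}>0$.*

(iv) *For every $x_0$, the error $\|x_k-P_S(x_0)\|$ is $O(k^{-1/(d-1)})$ if $d\ge2$, and tends to zero linearly if $d=1$.*

(v) *There are positive numbers $\theta_k\to0$ such that $\|x_k-P_S(x_0)\|=O(\theta_k)$ for all $x_0$ in a nonmeager subset of $H$.*

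**Proof.** Assume that $\bar x=0$. By Lemma 3.1, replacing $x$ by its projection onto $S^\perp$ changes neither $F(x)$ nor $\operatorname{dist}(x;S)$. This gives (ii)$\Rightarrow$(iii), while (i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v) are obvious.

**Step 1: (iii) implies (i) and (iv).** Take $x\in S^\perp$ with $0<t:=\|x\|\le r$, and put $y:=(r/t)x$. Since $A$ in (3.1) is linear,

$$\|F(y)\|\le\|G(y)\|+\frac rt\big(\|F(x)\|+\|G(x)\|\big).$$

The left-hand side is bounded away from zero by (iii). Theorem 3.2(ii),(iv) gives $\|G(y)\|^2\le Ct^{-d-1}g(x)$ and $\|G(x)\|^2\le Cg(x)$ with $C$ independent of $x$. After enlarging $C$ we thus have

$$\|x\|^{d+1}\le C\big(g(x)+\|F(x)\|^2\big)\quad\text{for all }x\in S^\perp,\ \|x\|\le r.\tag{5.1}$$

If $\|F(x)\|\le t$, then (5.1) and $g(x)\le t\|F(x)\|$ yield $t^d\le2C\|F(x)\|$. Otherwise $t^d\le r^{d-1}\|F(x)\|$. This proves (i).

To prove (iv), translate along $S$ so that $P_S(x_0)=0$. Then $x_k\in S^\perp$, and $x_k\to0$ by Theorem 4.1. By (2.1) and (5.1) there is $\gamma>0$ such that

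$$\|x_k\|^2-\|x_{k+1}\|^2=2\lambda g(x_{k+1})+\lambda^2\|F(x_{k+1})\|^2\ge\gamma\|x_{k+1}\|^{d+1}$$

for all large $k$. For $d=1$ this is linear convergence. For $d\ge2$ we apply Lemma 2.2 with $\beta_k=\|x_k\|^2$ and $p=(d-1)/2$.

**Step 2: (v) implies (iii).** Put $J:=(I+\lambda F)^{-1}$. The closed sets

$$E_M:=\big\{x\in H\ \big|\ \|J^k(x)-P_S(x)\|\le M\theta_k\text{ for all }k\big\},\qquad M\in\mathbb N,$$

have a nonmeager union. Hence some $E_M$ contains a closed ball with center $x_0$ and radius $r>0$. If (iii) fails, there are $y_n\in S^\perp$ with $\|y_n\|=r$ and $F(y_n)\to0$. We claim that

$$F(u+y_n)-F(u)\to0\quad\text{for every }u\in H.\tag{5.2}$$

Otherwise, along a subsequence, $\langle F(u+y_n)-F(u),z_n\rangle\ge\epsilon>0$ for some unit vectors $z_n$. Let the linear map $L_n\colon\mathbb R^3\to H$ send $e_1,e_2,e_3$ to $u,y_n,z_n$. The monotone polynomial operators $L_n^*\circ F\circ L_n$ have bounded degrees and coefficients. A subsequence thus converges to a monotone polynomial operator $Q$ with

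$$Q(0)=Q(e_2)=0,\qquad\langle Q(e_1+e_2)-Q(e_1),e_3\rangle\ge\epsilon.$$

This contradicts Lemma 3.1 and verifies (5.2).

For $x_k:=J^k(x_0)$ we have

$$x_{k+1}+y_n=J\Big(x_k+y_n+\lambda\big(F(x_{k+1}+y_n)-F(x_{k+1})\big)\Big).$$

Since $J$ is nonexpansive, (5.2) and induction on $k$ show that $J^k(x_0+y_n)-x_k-y_n\to0$ as $n\to\infty$. Both $x_0$ and $x_0+y_n$ lie in $E_M$ and have the same projection onto $S$. Therefore $r\le2M\theta_k$ for every $k$, which is impossible. $\square$

**Remark 5.2 (discussion of the dichotomy).** In finite dimensions condition (iii) always holds, since spheres in $S^\perp$ are compact. In infinite dimensions it fails, for instance, for every injective compact monotone linear operator. For odd $d$, the operator $F(x)=x^d$ on $\mathbb R$ shows that the exponents in (i) and (iv) cannot be improved.

## 6 Convex Polynomials under Finitely Many Linear Inequalities

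We now allow the solutions to lie on the boundary of a polyhedron. The key step is the following lemma, in which $\mu_k$ will be the vector of multipliers and $p_k$ the vector of slacks at step $k$.

**Lemma 6.1 (displacement estimate).** *Let $x_0,\ldots,x_N\in H$, and let $\mu_k,p_k\in\mathbb R^m_+$ and $\ell_k\ge0$ for $k=1,\ldots,N$. Put*

$$M(s,t):=\sum_{k=s+1}^t\mu_k,\qquad L(s,t):=\sum_{k=s+1}^t\ell_k.$$

*Assume that $\|x_k-x_{k-1}\|^2\le\ell_k$ for all $k$ and that*

$$\Big|\,\|x_t-x_s\|^2-M(s,t)\cdot p_t\Big|\le L(s,t)\quad\text{whenever }0\le s<t\le N.\tag{6.1}$$

*Then $\|x_N-x_0\|^2\le C_mL(0,N)$ with a constant $C_m$ depending only on $m$.*

**Proof.** The case $m=0$ is trivial, so let $m\ge1$. Define $\bar p_k\in\mathbb R^m_+$ and $V$ by

$$\bar p_{k,i}:=\max_{k\le l\le N}p_{l,i},\qquad V(s,t):=\sum_{k=s+1}^t\mu_k\cdot\bar p_k.$$

Each $\bar p_{k,i}$ is nonincreasing in $k$. We first bound displacements by $L$ plus a small multiple of $V$, and then bound $V$ by $L$.

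**Step 1: types of indices.** Let $\nu:=2^m$, and list the subsets of $\{1,\ldots,m\}$ as $I_1=\emptyset,I_2,\ldots,I_\nu$ in order of nondecreasing cardinality. Define thresholds $\eta_0<\eta_1<\cdots<\eta_\nu$ by

$$\eta_\nu:=\frac1{24m},\qquad\eta_{c-1}:=\frac{\eta_c^2}6.$$

The *type* of $t\in\{1,\ldots,N\}$ is the largest $c\in\{1,\ldots,\nu\}$ such that $p_{t,i}\le\eta_c\bar p_{t,i}$ for all $i\in I_c$. If $t$ has type $c$, then

$$p_{t,i}\le\eta_c\bar p_{t,i}\ \text{ for }i\in I_c,\qquad p_{t,i}>\eta_c\bar p_{t,i}\ \text{ for }i\notin I_c.\tag{6.2}$$

Indeed, if the second inequality failed for some $i$, then the set $I_c\cup\{i\}$, which comes later in the list, would also satisfy the defining condition.

**Step 2: induction on the type.** We show that for each $c=0,\ldots,\nu$ there is $\alpha_c$, depending only on $c$ and $m$, such that

$$\|x_t-x_s\|^2\le\alpha_cL(s,t)+6\eta_cV(s,t)\tag{6.3}$$

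whenever $s<t$ and all indices strictly between $s$ and $t$ have type at most $c$. For $c=0$ this forces $t=s+1$, and we take $\alpha_0=1$.

Assume the claim for $c-1$, and put $\alpha_c:=3\big(1+(\alpha_{c-1}+1)/\eta_c\big)$. Let $t_1<\cdots<t_r$ be the indices of type $c$ strictly between $s$ and $t$. If there are none, the induction hypothesis gives (6.3). Otherwise it applies to each of the pairs $(s,t_1)$, $(t_{a-1},t_a)$, and $(t_r,t)$. Together with (6.1) and $6\eta_{c-1}=\eta_c^2$, it yields

$$M(t_{a-1},t_a)\cdot p_{t_a}\le(\alpha_{c-1}+1)L(t_{a-1},t_a)+\eta_c^2V(t_{a-1},t_a),\qquad a=2,\ldots,r.\tag{6.4}$$

For $t_{a-1}<k\le t_a$ we get from (6.2) that

$$p_{t_r,i}\le\eta_c\bar p_{k,i}\ \text{ if }i\in I_c,\qquad p_{t_r,i}\le\bar p_{t_a,i}\le\eta_c^{-1}p_{t_a,i}\ \text{ if }i\notin I_c.$$

Multiplying by $\mu_{k,i}$, summing, and using (6.4) gives

$$M(t_1,t_r)\cdot p_{t_r}\le\eta_cV(t_1,t_r)+\frac1{\eta_c}\sum_{a=2}^rM(t_{a-1},t_a)\cdot p_{t_a}\le\frac{\alpha_{c-1}+1}{\eta_c}L(t_1,t_r)+2\eta_cV(t_1,t_r).$$

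By (6.1) it follows that

$$\|x_{t_r}-x_{t_1}\|^2\le\frac{\alpha_c}3L(t_1,t_r)+2\eta_cV(t_1,t_r).$$

The same estimate holds for the pairs $(s,t_1)$ and $(t_r,t)$ by the induction hypothesis. Adding the three estimates and using $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$ proves (6.3). For $c=\nu$ and $\alpha:=\alpha_\nu$ we obtain

$$\|x_t-x_s\|^2\le\alpha L(s,t)+\frac1{4m}V(s,t)\quad\text{for all }0\le s<t\le N.\tag{6.5}$$

**Step 3: estimating $V$.** Fix $i$. Split the indices $k$ with $\bar p_{k,i}>0$ into the blocks

$$\{k\mid2^{b-1}<\bar p_{k,i}\le2^b\},\qquad b\in\mathbb Z.$$

Each nonempty block is an interval $\{s+1,\ldots,t\}$. At its right endpoint either $t=N$ or $\bar p_{t+1,i}<\bar p_{t,i}$, and in both cases $\bar p_{t,i}=p_{t,i}$. Hence (6.1) and (6.5) imply

$$\sum_{k=s+1}^t\mu_{k,i}\bar p_{k,i}\le2M(s,t)\cdot p_t\le2(\alpha+1)L(s,t)+\frac1{2m}V(s,t).$$

Summing over the blocks and then over $i$ gives $V(0,N)\le2m(\alpha+1)L(0,N)+\frac12V(0,N)$. Thus $V(0,N)\le4m(\alpha+1)L(0,N)$, and (6.5) yields the conclusion with $C_m=2\alpha+1$. $\square$

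Now we are ready for the main result of this section. It requires neither subregularity nor a constraint qualification.

**Theorem 6.2 (norm convergence for convex polynomials on polyhedra).** *Let*

$$K=\{x\in H\mid\langle a_i,x\rangle\ge b_i,\ i=1,\ldots,m\}.$$

*Let $f\colon H\to\mathbb R$ be a polynomial of degree at most $D\ge1$ that is convex on $K$ and attains its minimum over $K$ at $\bar x$. Then for any $x_0\in H$ and any positive stepsizes, the sequence (1.1) with $T=\nabla f+N_K$ satisfies*

$$\|x_t-x_s\|^2\le C_mD^2\big(\|x_s-\bar x\|^2-\|x_t-\bar x\|^2\big)\quad\text{for all }s<t.\tag{6.6}$$

*In particular, it converges in norm. If $\sum_k\lambda_k=\infty$, the limit minimizes $f$ over $K$.*

**Proof.** The operator $T$ is the subdifferential of the proper lower semicontinuous convex function $f+\delta_K$. Hence for $k\ge1$ we have $x_k\in K$, the values $f(x_k)$ are nonincreasing, and (2.1) gives

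$$\Delta_k:=\|x_{k-1}-\bar x\|^2-\|x_k-\bar x\|^2\ge\|x_k-x_{k-1}\|^2+2\lambda_{k-1}\big(f(x_k)-f(\bar x)\big).\tag{6.7}$$

Put $p_{k,i}:=\langle a_i,x_k\rangle-b_i\ge0$. By the Farkas lemma there are $\mu_k\in\mathbb R_+^m$ with

$$x_k-x_{k-1}=-\lambda_{k-1}\nabla f(x_k)+\frac12\sum_{i=1}^m\mu_{k,i}a_i,\qquad\mu_k\cdot p_k=0.$$

For $1\le k\le t$ this implies

$$\|x_t-x_{k-1}\|^2-\|x_t-x_k\|^2-\mu_k\cdot p_t=\|x_k-x_{k-1}\|^2-2\lambda_{k-1}\langle\nabla f(x_k),x_t-x_k\rangle.\tag{6.8}$$

On the segment $[x_k,x_t]\subset K$, the polynomial $f-f(\bar x)$ takes values between $0$ and $f(x_k)-f(\bar x)$. By Lemma 2.1(ii),

$$|\langle\nabla f(x_k),x_t-x_k\rangle|\le D^2\big(f(x_k)-f(\bar x)\big).$$

In view of (6.7), the right-hand side of (6.8) is at most $D^2\Delta_k$ in absolute value. Summing over $k=s+1,\ldots,t$ verifies (6.1) with $\ell_k:=D^2\Delta_k$. The bound $\|x_k-x_{k-1}\|^2\le\ell_k$ also follows from (6.7). Applying Lemma 6.1 to $x_s,\ldots,x_t$ proves (6.6).

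The numbers $\|x_k-\bar x\|^2$ are nonincreasing, so (6.6) shows that $\{x_k\}$ is a Cauchy sequence. Finally, (6.7) gives $\sum_k\lambda_{k-1}(f(x_k)-f(\bar x))<\infty$. If $\sum_k\lambda_k=\infty$, this forces $f(x_k)\to f(\bar x)$. $\square$

**Remark 6.3 (equality constraints).** Theorem 6.2 also gives norm convergence when $K$ is intersected with an arbitrary closed affine subspace. From the first step on, the iterates lie in that subspace and form a proximal sequence there.

## 7 Failure of Norm Convergence under a Single Linear Inequality

This concluding section shows that neither the interior solution in Corollary 4.2 nor the gradient structure in Theorem 6.2 can be dropped.

Let $H=\ell_2$ with the orthonormal basis $e_0,e_1,\ldots$, and put $\omega_j:=(j!)^{-2}$. Define

$$Ae_0:=-\omega_1e_1,\qquad Ae_j:=\omega_je_{j-1}-\omega_{j+1}e_{j+1}\ \ (j\ge1),\qquad K:=\{x\in\ell_2\mid\langle x,e_0\rangle\ge0\}.\tag{7.1}$$

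The linear operator $A$ is compact with $A^*=-A$, and so $T:=A+N_K$ is maximal monotone.

Given $n\ge1$, put $t_n:=0$ and $t_{j+1}:=t_j+\pi/(2\omega_{j+1})$ for $j\ge n$. Define

$$z(t):=\cos\theta\,e_j+\sin\theta\,e_{j+1},\qquad\theta:=\omega_{j+1}(t-t_j),\qquad t\in[t_j,t_{j+1}).\tag{7.2}$$

This is a continuous curve on the unit sphere that passes through $e_n,e_{n+1},\ldots$ along quarter circles.

**Theorem 7.1 (weak but not norm convergence for a linear operator on a half-space).** *Let $T=A+N_K$ be given by (7.1), and let $0<\lambda_k\le\Lambda$ for all $k$. The following assertions hold:*

(i) *We have $T^{-1}(0)=\{0\}$. For $\lambda>0$ and $R:=(I+\lambda A)^{-1}$, the resolvent is*

$$(I+\lambda T)^{-1}(x)=Rx+\frac{\max\{0,-\langle Rx,e_0\rangle\}}{\langle Re_0,e_0\rangle}\,Re_0.$$

(ii) *For every $n\ge1$ and $x_0\in\ell_2$, the sequence (1.1) satisfies*

$$\|x_k-z(\sigma_k)\|\le\|x_0-e_n\|+\frac{18(1+\Lambda)}n\quad\text{for all }k,\qquad\text{where }\sigma_k:=\sum_{j<k}\lambda_j.$$

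(iii) *If $n\ge72(1+\Lambda)$, $\|x_0-e_n\|\le\frac14$, and $\sum_k\lambda_k^2=\infty$, then $x_k\to0$ weakly while $\|x_k\|\ge\frac12$ for all $k$.*

(iv) *If in (iii) the stepsize is constant, then the Cesàro means of $\{x_k\}$ do not converge in norm either.*

**Proof.** If $x=\sum_j\xi_je_j$ is a zero of $T$, then $Ax$ is a multiple of $e_0$. This means that $\omega_{j+1}\xi_{j+1}=\omega_j\xi_{j-1}$ for all $j\ge1$. Hence $|\xi_{j+1}|\ge|\xi_{j-1}|$, which in $\ell_2$ forces $x=0$. Conversely, $0\in T(0)$.

Further, $x^+=(I+\lambda T)^{-1}(x)$ holds if and only if, for some $\mu\ge0$,

$$x^+=R(x+\mu e_0)\in K\quad\text{and}\quad\mu\langle x^+,e_0\rangle=0.$$

Since $\langle Re_0,e_0\rangle=\|Re_0\|^2>0$, this gives the formula in (i).

We prove (ii) in two steps.

**Step 1: a curve in the graph of $T$.** Define

$$f_0:=e_0,\qquad f_1:=e_1,\qquad f_j:=e_j+j^{-2}f_{j-2}\quad(j\ge2).$$

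By induction $\|f_j\|\le2$, and so $\|f_j-e_j\|\le2j^{-2}$ for $j\ge1$. Since $\omega_j=j^{-2}\omega_{j-1}$, another induction gives

$$Af_j=-\omega_{j+1}e_{j+1}+\gamma_je_0,\qquad\text{where }\gamma_0=0,\ \gamma_1=\omega_1,\ \gamma_j=j^{-2}\gamma_{j-2}.\tag{7.3}$$

The crucial observation is the following complementarity:

$$\langle f_j,e_0\rangle>0,\ \gamma_j=0\ \text{ for even }j;\qquad\langle f_j,e_0\rangle=0,\ \gamma_j>0\ \text{ for odd }j.\tag{7.4}$$

For $t\in[t_j,t_{j+1})$ and $\theta$ from (7.2), put

$$y(t):=\cos\theta\,f_j+\sin\theta\,e_{j+1},\qquad v(t):=Ay(t)-\gamma_j\cos\theta\,e_0.$$

Since $\cos\theta\ge0$, it follows from (7.4) that $y(t)\in K$ and $-\gamma_j\cos\theta\,e_0\in N_K(y(t))$. Thus $v(t)\in T(y(t))$. By (7.3) we have

$$v(t)=\omega_{j+1}(\sin\theta\,e_j-\cos\theta\,e_{j+1})-\omega_{j+2}\sin\theta\,e_{j+2}=-\dot z(t)-\omega_{j+2}\sin\theta\,e_{j+2},\tag{7.5}$$

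where $\dot z$ is the right derivative.

Put $w:=y-z$ and $\tau:=\sum_{j\ge n}j^{-2}\le2/n$, and let $\operatorname{Var}$ denote the total variation on $[0,\infty)$. On $[t_j,t_{j+1})$ we have $w=\cos\theta\,(f_j-e_j)$. Both the jump of $w$ at $t_j$ and its variation inside this interval are at most $2j^{-2}$.

On the same interval $\|v\|\le2\omega_{j+1}$, and the variation of $v$ is at most $\pi\omega_{j+1}$. The jump of $v$ at $t_{j+1}$ is at most $4\omega_{j+1}$. By (7.5), the integral of $\|\dot z+v\|$ over the interval equals $\omega_{j+2}/\omega_{j+1}=(j+2)^{-2}$. Since $\omega_{j+1}\le j^{-2}$, summation over $j\ge n$ gives

$$\sup_{t\ge0}\|w(t)\|\le2\tau,\qquad\operatorname{Var}w\le4\tau,\qquad\operatorname{Var}v\le8\tau,\qquad\int_0^\infty\|\dot z+v\|\,dt\le\tau.\tag{7.6}$$

**Step 2: comparison with the iterates.** Let $y_k:=y(\sigma_k)$ and $v_k:=v(\sigma_k)$. Then

$$y_{k+1}=(I+\lambda_kT)^{-1}(y_{k+1}+\lambda_kv_{k+1}).$$

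The resolvent is nonexpansive, and hence

$$\|x_{k+1}-y_{k+1}\|\le\|x_k-y_k\|+\|r_k\|,\qquad r_k:=y_{k+1}-y_k+\lambda_kv_{k+1}.$$

Write the defect as

$$r_k=w(\sigma_{k+1})-w(\sigma_k)+\int_{\sigma_k}^{\sigma_{k+1}}\big(\dot z(t)+v(t)\big)\,dt+\int_{\sigma_k}^{\sigma_{k+1}}\big(v(\sigma_{k+1})-v(t)\big)\,dt.$$

The norm of the last integral is at most $\Lambda$ times the variation of $v$ on $[\sigma_k,\sigma_{k+1}]$. Thus (7.6) yields $\sum_k\|r_k\|\le(5+8\Lambda)\tau$. Passing from $y$ to $z$ at the times $0$ and $\sigma_k$ costs at most $4\tau$. We arrive at

$$\|x_k-z(\sigma_k)\|\le\|x_0-e_n\|+(9+8\Lambda)\tau,$$

which justifies (ii).

Under the assumptions of (iii), assertion (ii) gives $\|x_k-z(\sigma_k)\|\le\frac12$, and so $\|x_k\|\ge\frac12$. By [10], the sequence converges weakly to a zero of $T$, which is the origin by (i).

Finally, let $\lambda_k\equiv\lambda$. Let $\widehat x_j$ be the mean of all $x_k$ with $\lambda k<t_{j+1}$, and put $u_j:=(e_j+e_{j+1})/\sqrt2$. We have $\langle z(t),u_j\rangle\ge1/\sqrt2$ on $[t_j,t_{j+1})$ and $\langle z(t),u_j\rangle\ge0$ elsewhere. Moreover,

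$$\frac{t_j}{t_{j+1}}\le\frac{j\,\omega_{j+1}}{\omega_j}\to0,$$

so the proportion of the averaged indices with $\lambda k\ge t_j$ tends to one. Therefore

$$\liminf_{j\to\infty}\|\widehat x_j\|\ge\liminf_{j\to\infty}\langle\widehat x_j,u_j\rangle\ge\frac1{\sqrt2}-\frac12>0.$$

Since the Cesàro means converge weakly to zero, this proves (iv). $\square$

**Remark 7.2 (proximal method of multipliers).** Split $x=(u,w)$ into its even and odd coordinates. Then $A(u,w)=(B^*w,-Bu)$ with a compact bidiagonal operator $B$. Thus $T$ is the saddle operator associated with the linear system

$$Bu=0,\qquad\langle u,e_0\rangle\ge0,$$

in which the equations are dualized, and (1.1) is Rockafellar's proximal method of multipliers [23] for this system. In the setting of Theorem 7.1(iii), the iterates come within $\frac12+o(1)$ of $e_j$ for every large $j$, whether even or odd. Hence neither the primal nor the dual sequence of this method converges in norm.
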